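# A short proof of the adjacency theorem for the flow polytope

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** – Let an extreme flow be pushed as far as possible around a cycle of positive, finite residual capacity. Gallo and Sodini proved that the result is an adjacent extreme flow exactly when this cycle and the arcs strictly between their bounds contain no second cycle. We prove this directly from the definition of a face, with no bases, ranks or dimensions. The only fact needed from graph theory is that a forest with an arc has at least two leaves. The one-to-one correspondence between neighbors and cycles follows by the same means.

## 1. Introduction.

Consider a network with nodes $1,\dots,n$, arcs $A=\{a_1,\dots,a_m\}$ and capacities $b_j\in[0,\infty]$. The feasible flows of value $v$ from node $1$ to node $n$ form the set

$$P=\{x\in R^m:\ Ex=e,\ 0\le x\le b\},\tag{1.1}$$

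where $E$ is the node-arc incidence matrix without the row of node $n$, and $e=(v,0,\dots,0)$. For finite capacities this is the flow polytope. Its extreme points are called extreme flows.

Methods that minimize a concave cost by moving between extreme flows need to know which of them are adjacent. Gallo and Sodini (1979, Theorem 3.2) answered this question in terms of cycles. Their proof inverts a basis of the constraints, interprets the tableau on a spanning tree, and uses the characterization of extreme flows by forests.

Related results are found in several settings. Hille (2003) describes the faces of uncapacitated acyclic flow polytopes; see also Dugan et al. (2023, Theorem 2.7). Behrend (2013) treats the faces and edges of fractional perfect $b$-matching polytopes. Onn et al. (2005) characterize the edge directions at a vertex of a polyhedron with bounded variables, and specialize to networks. Doignon and Saito (2023, Proposition 4.2) give a short argument on paths, for uncapacitated acyclic networks.

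The shortest route to the full theorem known to me, and the closest to the present one, is the standard dimension count that underlies such descriptions of faces. It has four steps:

1. The smallest face containing a flow is obtained by fixing the arcs that are at a bound.
2. The dimension of this face is the nullity of the remaining columns of $E$.
3. This nullity is the cyclomatic number of the remaining arcs.
4. The cyclomatic number is one exactly when there is a single cycle.

The proof below needs none of these four results. Given a feasible flow $p$, we take the point of the line through the proposed edge that *agrees with $p$ on one arc of the cycle*. In the only case that matters, the two can then differ only on a forest, so they coincide. This gives the edge and the extremality of its far end together. The characterization of extreme flows is not used, and degeneracy needs no attention.

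The ingredients are classical. Lemma 3.1 is the leaf argument behind the triangularity of network bases (Dantzig 1963). Lemma 3.2 is the usual two-sided perturbation. Cancelling one coordinate is a familiar device for vectors of minimal support (Rockafellar 1969). The two lemmas are small parts of what is needed to prove steps 3 and 2, and the simplification consists in showing that they suffice by themselves. No new method is claimed.

## 2. Basic definitions.

A point lies *between* $p$ and $q$ if it equals $\lambda p+(1-\lambda)q$ for some $0<\lambda<1$. A convex set $S\subseteq P$ is a *face* if, whenever a point of $S$ lies between $p,q\in P$, both $p$ and $q$ belong to $S$. A flow $x$ is *extreme* if $\{x\}$ is a face. Two distinct extreme flows are *adjacent* if the segment joining them is a face.

As in [5], the arcs of

$$A_1(x)=\{a_j:\ 0<x_j<b_j\}$$

are said to be *floating* at $x$.

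A *cycle* $\gamma$ is a closed walk with at least one arc that repeats no arc, and no node except for returning to its start. Arcs may be traversed in either direction, and the starting node is immaterial. We write $A(\gamma)$ for its set of arcs and $-\gamma$ for the reversed cycle. A set of arcs *contains* $\gamma$ if it includes $A(\gamma)$.

The vector $\mu(\gamma)$ is $1$ on the arcs traversed forward, $-1$ on those traversed backward, and $0$ elsewhere. Thus $E\mu(\gamma)=0$. If $\mu(\sigma)$ and $\mu(\gamma)$ are proportional, the two cycles have the same arcs, so $\sigma=\pm\gamma$.

The *residual capacity* of $\gamma$ at a feasible flow $x^0$ is

$$\delta(\gamma)=\sup\{t\ge0:\ x^0+t\mu(\gamma)\in P\}.$$

It is the least of the numbers $b_j-x^0_j$ on forward arcs and $x^0_j$ on backward arcs. The supremum is attained when it is finite, which is always the case for finite capacities.

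## 3. Adjacent extreme flows.

Each direction of the theorem rests on one observation.

**LEMMA 3.1.** *If $x\ne y$ and $Ex=Ey$, the arcs on which $x$ and $y$ differ contain a cycle.*

PROOF: Otherwise these arcs form a forest with at least one arc. It has two leaves, hence a leaf $i\neq n$. The sums $(Ex)_i$ and $(Ey)_i$ then differ in exactly one term, a contradiction. $\square$

**LEMMA 3.2.** *Let the segment $[x,y]$ be a face, with midpoint $z$. If $A_1(z)$ contains a cycle $\sigma$, then $\mu(\sigma)$ is a multiple of $y-x$.*

PROOF: For small $\varepsilon>0$ the flows $z\pm\varepsilon\mu(\sigma)$ are feasible. Since $z$ lies between them, both belong to $[x,y]$. $\square$

**THEOREM 3.1** (Gallo and Sodini). *Let $x^0$ be an extreme flow, let $\gamma$ be a cycle with $0<\delta(\gamma)<\infty$, and put*

$$x^1=x^0+\delta(\gamma)\mu(\gamma),\qquad H=A(\gamma)\cup A_1(x^0).$$

*Then $x^1$ is an extreme flow adjacent to $x^0$ if and only if $H$ contains no cycle other than $\pm\gamma$.*

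PROOF: $\Rightarrow$ Let $z$ be the midpoint of $S=[x^0,x^1]$. Every arc of $H$ is floating at $z$: on $A(\gamma)$, $z_j$ is the mean of two different feasible values, and elsewhere $z_j=x^0_j$. By Lemma 3.2, every cycle $\sigma$ in $H$ has $\mu(\sigma)$ proportional to $\mu(\gamma)$. Hence $\sigma=\pm\gamma$.

$\Leftarrow$ The line $L=\{x^0+t\mu(\gamma):t\in R\}$ meets $P$ exactly in $S=[x^0,x^1]$. Indeed, $t>\delta(\gamma)$ is excluded by the definition of $\delta(\gamma)$, and $t<0$ because $x^0$ is extreme.

Let a point of $S$ lie between $p,q\in P$. On an arc $a_j\notin H$, all points of $L$ have the value $x_j^0$. This value is $0$ or $b_j$, so $p_j=x^0_j$ as well.

Fix $a_k\in A(\gamma)$, and let $y$ be the point of $L$ with $y_k=p_k$. Then $Ey=Ep$, and $y$ and $p$ can differ only on $H-\{a_k\}$, which contains no cycle. By Lemma 3.1, $p=y$, so $p\in L\cap P=S$. Likewise $q\in S$.

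Thus $S$ is a face. Its endpoint $x^1$ is extreme, since two feasible flows with $x^1$ between them must lie in $S$, and therefore equal $x^1$. $\square$

This completes the proof of the main theorem. The same two lemmas show that every neighbor of $x^0$ is obtained in this way.

**COROLLARY 3.1.** *Let $x^0$ be an extreme flow. Let $\Gamma$ be the set of cycles $\gamma$ with $0<\delta(\gamma)<\infty$ for which $A(\gamma)\cup A_1(x^0)$ contains only the cycles $\pm\gamma$. Then $\gamma\mapsto x^0+\delta(\gamma)\mu(\gamma)$ is a bijection from $\Gamma$ onto the extreme flows adjacent to $x^0$.*

PROOF: By Theorem 3.1 each image $x^1$ is adjacent to $x^0$. It determines $\gamma$, because $\mu(\gamma)$ is the vector of signs of $x^1-x^0$.

Now let $x^1$ be any extreme flow adjacent to $x^0$. By Lemma 3.1 the two flows differ on every arc of some cycle $\gamma$, and these arcs are floating at their midpoint. By Lemma 3.2, after reversing $\gamma$ if necessary, $x^1=x^0+t\mu(\gamma)$ with $t>0$. Feasibility of $x^1$ gives $t\le\delta(\gamma)$, and its extremality excludes $t<\delta(\gamma)$. So $t=\delta(\gamma)$, and $\gamma\in\Gamma$ by Theorem 3.1. $\square$

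We also recover Corollaries 3.2 and 3.3 of [5]. A *path flow* equals $v$ on the arcs of a simple directed path from $1$ to $n$, and $0$ elsewhere.

**COROLLARY 3.2.** *Let all capacities be infinite and $v>0$. Let $x^0,x^1$ be distinct path flows, and $U$ the union of the arc sets of their paths. Then $x^0$ and $x^1$ are adjacent extreme flows if and only if $U$ contains exactly one cycle, up to reversal. In particular, they are adjacent if the paths share only the nodes $1$ and $n$.*

PROOF: If a path flow lies between $p,q\in P$, then $p$ and $q$ vanish off its path, so they equal it by Lemma 3.1. Hence path flows are extreme.

The set $U$ consists of the arcs floating at the midpoint of $x^0$ and $x^1$, and it contains a cycle $\gamma$ by Lemma 3.1. If the flows are adjacent, Lemma 3.2 shows that $\gamma$ is unique up to reversal.

Conversely, let it be unique. Choose $t$ so that $x^0+t\mu(\gamma)$ agrees with $x^1$ on one arc of $\gamma$. Both vectors vanish off $U$, so they are equal by Lemma 3.1. Reversing $\gamma$ if necessary, we have $t>0$, and then $t=\delta(\gamma)$ because $x^1$ is extreme. Since $A(\gamma)\cup A_1(x^0)\subseteq U$, Theorem 3.1 applies.

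Finally, if the paths share only their ends, $U$ is itself a cycle. $\square$

## 4. Numerical example.

Take $n=4$, $v=2$ and the following data.

| arc | (1,2) | (1,3) | (2,3) | (2,4) | (3,4) |
|---|---|---|---|---|---|
| $b$ | 2 | 1 | 2 | 1 | 2 |
| $x^0$ | 2 | 0 | 1 | 1 | 1 |

The feasible flows are

$$x(s,t)=(2-s,\ s,\ 1-s+t,\ 1-t,\ 1+t),\qquad 0\le s,t\le1.$$

So $P$ is an affine image of a square, and $x^0=x(0,0)$ is one of its corners. The floating arcs at $x^0$ are $(2,3)$ and $(3,4)$. Three cycles have positive residual capacity, equal to $1$ in each case.

| cycle $\gamma$ | flow reached | second cycle in $H$ |
|---|---|---|
| $(1,3,2,1)$ | $x(1,0)$ | none |
| $(2,3,4,2)$ | $x(0,1)$ | none |
| $(1,3,4,2,1)$ | $x(1,1)$ | $(1,3,2,1)$ |

The first two cycles lead along the sides of the square to the two neighbors of $x^0$. The third leads along the diagonal to a flow that is extreme but not adjacent to $x^0$, in agreement with Theorem 3.1.
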